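\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{\bf The critical regime of random walks on a large discrete torus: a sharp density bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random walks on the $d$-dimensional torus of side $L$ whose step law is a fixed even density, sampled at a large bandwidth and truncated to the torus. For power-law and finite-variance densities, such walks pass through a critical regime before equilibrium. We determine how often this regime can be replaced by cutoff. Suppose that the density is bounded away from zero on some open set, and that its local supremum has finite moments of all orders below $\alpha\in(0,2]$. Then cutoff can occur only along a set of side lengths of upper logarithmic density at most $1-\alpha/2$. For $\alpha<2$ this value is attained by a smooth density whose tail differs from $|x|^{-d-\alpha}$ by an arbitrarily slowly growing factor.
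\end{abstract}

\section{Introduction}

\subsection{Motivation}

Put
\begin{equation}
\Lambda_L=\Big(\big(-\tfrac L2,\tfrac L2\big]\cap\Z\Big)^d,\qquad N=L^d .
\end{equation}
We identify $\Lambda_L$ with $(\Z/L\Z)^d$ and write $[x]_L$ for the representative of $x\in\Z^d$. The entries of a random band matrix on $\Lambda_L$ have variances proportional to $f([x-y]_L/W)$, where $f$ is the profile and $W$ is the bandwidth. These variances form the transition matrix of a random walk. In the work of Sodin \cite{So} and of Liu and Zou \cite{LZ}, the behaviour of this walk governs the statistics at the spectral edge.

\begin{definition}[Circulant random walk, after \cite{GL}]\label{def:walk}
Let $f$ be an even probability density on $\R^d$, and set
\begin{equation}
M=\frac LW,\qquad \Omega=\sum_{0\ne x\in\Lambda_L}f\Big(\frac xW\Big).
\end{equation}
A step is a point $x\in\Lambda_L\setminus\{0\}$, drawn with probability $f(x/W)/\Omega$ and multiplied by an independent fair sign. Let $S_n\in\Z^d$ be the sum of $n$ independent steps, and let $p_n$ be the law of $[S_n]_L$.
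\end{definition}

The sign keeps the transition matrix symmetric when $L$ is even. It changes the definition in \cite{GL} only on the faces $x_i=L/2$. The eigenvalues, the relaxation time and the distance to equilibrium are given by
\begin{equation}
\hat p(k)=\sum_{x\in\Lambda_L}p_1(x)\cos\frac{2\pi k\cdot x}{L},\qquad
\frac1{\trel}=\min_{0\ne k\in\Lambda_L}\big(1-\hat p(k)\big),\qquad
\Delta(n)=\frac12\sum_{x\in\Lambda_L}\Big|p_n(x)-\frac1N\Big| .
\end{equation}

Gu and Liu \cite{GL} treat profiles $f(x)\asymp(1+|x|)^{-d-\alpha}$ with $\alpha\in(0,2)$, and profiles of finite variance, which correspond to $\alpha=2$. Subject to some side conditions, they describe three regimes. For $n\ll M^\alpha$ the walk has not yet seen the torus. For $n$ of order $M^\alpha$, the \emph{critical regime}, $Np_n$ has a non-constant shape of theta type. For $n\gg M^\alpha$ the walk is uniform.

We ask how far the hypotheses behind this picture can be weakened. The time $M^\alpha$ must in general be replaced by $\trel$. The real question is whether a critical regime exists at all. It could collapse to a \emph{cutoff}, in which $\Delta(n)$ drops from $1$ to $0$ within a negligible fraction of the elapsed time.

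Both behaviours are known on abelian groups. A bounded number of generators rules out cutoff \cite{DS,Ab,Ho}. Saloff-Coste and Wang \cite{SW} find the mixing time of walks with power-law jumps along given generators. On the other hand, Hough \cite[Theorem 6]{Ho} proves cutoff for the powers of two modulo a prime, and cutoff is typical for a growing number of random generators \cite{Ho,HO}. General criteria for cutoff on abelian groups are studied in \cite{BHS}. In the cutoff examples just mentioned, the step law is chosen anew for each group. In Definition \ref{def:walk}, one integrable profile has to serve all the tori. We show that this ties different side lengths together and leads to a sharp bound on how often cutoff can occur. We know of no earlier bound of this kind for these walks.

{\bf Notation.} $|x|$ is the sup norm, and $e(t)=e^{2\pi it}$. We write $\wedge$ and $\vee$ for minimum and maximum. Positive constants $c,C$, and those implicit in $\asymp$, may depend on $f$ and on fixed exponents, but not on $L$, $W$ or $n$. We always assume $W\ge W_0$ and $M\ge M_0$, where $W_0$ and $M_0$ depend only on $f$ (see Lemma \ref{lem:one}). In limits as $M\to\infty$, the bandwidth may stay fixed or vary.

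\subsection{Main results}

\begin{definition}\label{def:main}
(i) For $\alpha\in[0,2]$, the class $\mathcal P_\alpha$ consists of the even densities that are bounded away from zero on some nonempty open set and satisfy
\begin{equation}\label{moment}
\sum_{z\in\Z^d}(1+|z|)^a\sup_{z+[0,1)^d}f<\infty\qquad\text{for $a=0$ and for all $a<\alpha$.}
\end{equation}

(ii) Given $W$, a side length $L$ is \emph{$(\gamma,A)$-regular} if
\begin{equation}\label{regular}
p_n(x)\le\frac AN\Big(1+\Big(\frac{\trel}{n}\Big)^{d/\gamma}\Big)\qquad\text{for all }n\ge1,\ x\in\Lambda_L .
\end{equation}

(iii) A family of pairs $(L,W)$ has \emph{cutoff} at time $t_*=t_*(L,W)$ if, for every $\epsilon\in(0,1)$, we have $\Delta(\lfloor(1-\epsilon)t_*\rfloor)\to1$ and $\Delta(\lceil(1+\epsilon)t_*\rceil)\to0$ as $M\to\infty$ in the family. Cutoff on a set $\mathcal M$ of ratios refers to the family of all pairs with $L/W\in\mathcal M$.

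(iv) The lower and upper \emph{logarithmic densities} of $\mathcal E\subset\mathbb N$ are the lower and upper limits of $(\log X)^{-1}\sum_{L\in\mathcal E,\,L\le X}1/L$ as $X\to\infty$. For a set of ratios, the sum is replaced by $\int_{\mathcal M\cap[1,X]}dM/M$.
\end{definition}

The supremum in \eqref{moment} is there because the walk samples $f$ at lattice points. The bound \eqref{regular} is the on-diagonal part of \cite[Proposition 1.4]{GL}, with $\gamma$ and $\trel$ in place of $\alpha$ and $M^\alpha$.

\begin{theorem}\label{thm:lower}
Let $0<\gamma<\alpha\le2$ and $f\in\mathcal P_\alpha$. There is $A=A(f,\gamma)$ such that, for all $a\in(\gamma,\alpha)$, $W\ge W_0$ and $X\ge1$,
\begin{equation}\label{count}
\sum_{\substack{M_0W\le L\le XW\\ L\ (\gamma,A)\text{-regular}}}\frac1L\ \ge\ \frac{a-\gamma}{2-\gamma}\log X-C(f,\gamma,a).
\end{equation}
Thus the regular side lengths have lower logarithmic density at least $(\alpha-\gamma)/(2-\gamma)$. Along any sequence of regular side lengths with $M\to\infty$, there are three regimes.
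\begin{itemize}
\item[(I)] (Subcritical regime) If $n\ll\trel$, then $\Delta(n)\to1$.
\item[(II)] (Critical regime) If $n/\trel\to\tau\in(0,\infty)$, then $\Delta(n)$ stays bounded away from $0$ and $1$. List $\Lambda_L$ as $k_0=0,k_1,\dots$ in order of decreasing $\hat p$. After passing to a subsequence, $\trel(1-\hat p(k_j))\to\lambda_j\in[cj^{\gamma/d},j^2]$ for each $j$, and uniformly in $x$,
\begin{equation}\label{theta}
Np_n(x)=\sum_{j=0}^{N-1}e^{-\tau\lambda_j}\cos\frac{2\pi k_j\cdot x}{L}+o(1).
\end{equation}
\item[(III)] (Supercritical regime) If $n\gg\trel$, then $Np_n(x)\to1$ uniformly in $x$.
\end{itemize}
Consequently, for fixed $W\ge W_0$, every set of side lengths along which the walk has cutoff has upper logarithmic density at most $1-\alpha/2$.
\end{theorem}

The mechanism is that mixing on one torus is controlled by relaxation on the smaller ones. This needs no positive moment and no divisibility of $L$.

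\begin{proposition}\label{prop:sum}
Let $f\in\mathcal P_0$ and $M\ge2M_0$, and write $\trel(L')$ for the relaxation time at side $L'$ and bandwidth $W$. Then
\begin{equation}\label{sumbound}
\max_x|Np_n(x)-1|\le Ce^{-cn/\trel(L)}\qquad\text{whenever}\quad n\ge C\sum_{j\ge0:\ \lfloor2^{-j}L\rfloor\ge M_0W}\trel\big(\lfloor2^{-j}L\rfloor\big).
\end{equation}
\end{proposition}

The densities in Theorem \ref{thm:lower} cannot be improved.

\begin{theorem}\label{thm:examples}
Let $d\ge1$ and $\alpha\in(0,2)$, and let $\omega:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded.
\begin{itemize}
\item[(i)] There is a smooth $f\in\mathcal P_\alpha$ with
\begin{equation}\label{sandwich}
c(1+|x|)^{-d-\alpha}\le f(x)\le C\,\omega(|x|)\,(1+|x|)^{-d-\alpha}
\end{equation}
whose walk has cutoff on a set of ratios of logarithmic density $1-\alpha/2$. For every $\gamma\in(0,\alpha)$, every sufficiently large $A$ and every $W\ge W_0$, its $(\gamma,A)$-regular side lengths have logarithmic density exactly $(\alpha-\gamma)/(2-\gamma)$.
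\item[(ii)] For every $\epsilon>0$ there is a smooth $f\in\mathcal P_\alpha$ with $f(x)\le C(1+|x|)^{-d-\alpha}$ whose walk has cutoff, at a time $t_*\asymp\trel\log M$, on a set of ratios of lower logarithmic density at least $1-\alpha/2-\epsilon$.
\item[(iii)] There is a smooth $f\in\mathcal P_2$ with $\int_{|x|\le r}|x|^2f(x)\,dx\le C\omega(r)$ for all $r$ whose walk has cutoff on an unbounded union of intervals of ratios.
\item[(iv)] Let $d=1$, let $\phi$ be a smooth even density supported in $[-\frac14,\frac14]$, and put
\begin{equation}\label{factorial}
f(x)=\frac3{\pi^2}\sum_{j\ge1}\frac{\phi(x-j!)+\phi(x+j!)}{j^2}.
\end{equation}
Then $f\in\mathcal P_0$, and the family of \emph{all} pairs $(L,W)$ with integer $W\ge W_0$ has cutoff at time $(\log M)^4/\big(24(\log\log M)^3\big)$.
\end{itemize}
\end{theorem}

\begin{remark}
(i) For the sets $\mathcal M$ of ratios that we construct, $\{L:L/W\in\mathcal M\}$ is infinite and has the same logarithmic densities as $\mathcal M$, for every $W$.

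(ii) If $f(x)\asymp(1+|x|)^{-d-\alpha}$, or if \eqref{moment} holds with $a=2$, then every side length is regular; see \eqref{ondiag} and Lemma \ref{lem:block}. By Theorem \ref{thm:examples}(i) and (iii), the critical regime can disappear once either the power-law hypothesis or the finite-variance hypothesis is relaxed by any unbounded factor.

(iii) Every walk with $f\in\mathcal P_0$ mixes within $C\trel\log M$ steps; see \eqref{contract}. So the delay in Theorem \ref{thm:examples}(ii) has the largest possible order.

(iv) Theorem \ref{thm:lower} asserts no limit shape in regime (I), and only subsequential limits in regime (II). Its proof uses that the profile is truncated to the torus, as in \cite{GL}. It does not cover periodized profiles.
\end{remark}

In Section \ref{sec:lower} we allow real side lengths and compare a torus with its $2^d$-fold cover. Doubling the side multiplies a modified relaxation time by at most $4$, and by about $2^\alpha$ or more on average. Hence the sum in \eqref{sumbound} is geometric at a positive proportion of scales. The count of these scales is the argument of Pliss's lemma \cite{Pl}. In Section \ref{sec:examples} we build profiles for which, over a long interval of side lengths, mixing is decided by a walk on one auxiliary group. The auxiliary walk comes from known constructions \cite{AR,HO}, and example \eqref{factorial} is modelled on Hough's powers of two \cite{Ho}. The limit formulas of \cite{GL} are not used.

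\section{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:sum}}\label{sec:lower}

\subsection{Estimates for one step}

Fourier inversion gives
\begin{equation}\label{inversion}
Np_n(x)=\sum_{k\in\Lambda_L}\hat p(k)^n\cos\frac{2\pi k\cdot x}{L}.
\end{equation}
For $\theta\in\R^d$ put
\begin{equation}
\Psi_L(\theta)=\frac2{W^d}\sum_{0\ne x\in\Lambda_L}f\Big(\frac xW\Big)\sin^2(\pi\theta\cdot x),
\qquad\text{so that}\qquad 1-\hat p(k)=\frac{W^d}{\Omega}\Psi_L\Big(\frac kL\Big).
\end{equation}
The function $\Psi_L$ is nondecreasing in $L$. By Minkowski's inequality, $\Psi_L^{1/2}$ is subadditive in $\theta$.

We use the elementary bound on the Dirichlet kernel. If $u$ is uniform on a lattice cube with $s\ge2$ points per side, then
\begin{equation}\label{dirichlet}
|\E\, e(\theta\cdot u)|=\prod_{i=1}^d\Big|\frac{\sin\pi s\theta_i}{s\sin\pi\theta_i}\Big|\le1-c\,(1\wedge s|\theta|)^2,\qquad|\theta|\le\tfrac12 .
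\end{equation}
As in \cite[Lemma 2.1]{GL}, we apply it to a cube lying under the profile.

\begin{lemma}\label{lem:one}
Let $f\in\mathcal P_0$. There are $W_0\ge4$, $M_0\ge1$ and $c_0>0$ such that, for $W\ge W_0$ and $M\ge M_0$,
\begin{gather}
\Omega\asymp W^d,\qquad \sum_k\hat p(k)^2=Np_2(0)\le N\max_xp_1(x)\le CM^d,\label{parseval}\\
\Psi_L(\theta)\ge c_0(1\wedge W|\theta|)^2\quad\text{for }|\theta|\le\tfrac12,\qquad\qquad|\hat p(k)|\le e^{-c(1-\hat p(k))}.\label{coercive}
\end{gather}
If \eqref{moment} holds for some $a\in(0,2]$, then also
\begin{equation}\label{growth}
\Psi_L(\theta)\le C_a(W|\theta|)^a,\qquad\trel\ge c_aM^a .
\end{equation}
\end{lemma}

\begin{proof}
A unit cube contains at most $(2W)^d$ points of $W^{-1}\Z^d$. Hence \eqref{moment} gives $\Omega\le CW^d$. Since $\sin^2t\le|t|^a$, it also gives \eqref{growth}.

For large $W_0$ and $M_0$, the set $\Lambda_L\setminus\{0\}$ contains a lattice cube $\mathcal K$ with $s\asymp W$ points per side, $s\ge2$, on which $f(x/W)\ge c$ and $|x|\le CW$. Thus $\Omega\ge cW^d$, and \eqref{parseval} follows because $f$ is bounded.

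Let $u$ be uniform on $\mathcal K$. Keeping only the terms in $\mathcal K$, we get
\[
\Psi_L(\theta)\ge c\big(1-\operatorname{Re}\E\, e(\theta\cdot u)\big),\qquad 1+\hat p(k)\ge c\big(1+\operatorname{Re}\E\, e(k\cdot u/L)\big).
\]
The first inequality and \eqref{dirichlet} give the lower bound on $\Psi_L$. In the second, the real part is nonnegative when $|k|/M$ is below a small constant, and is at least $-1+c$ otherwise. So $\hat p(k)\ge-1+c$, which gives the bound on $|\hat p(k)|$.
\end{proof}

We record two consequences. First, for even $n_0$ with $2\le n_0\le n$,
\begin{equation}\label{contract}
\max_x|Np_n(x)-1|\le Np_{n_0}(0)\,e^{-c(n-n_0)/\trel}\le CM^de^{-c(n-n_0)/\trel}.
\end{equation}
Second, by \eqref{parseval}, the frequencies with $|\hat p(k)|\le\rho$ contribute at most $CM^d\rho^{n-2}$ to \eqref{inversion} when $n\ge2$. Splitting the sum at $|k|=M$ therefore shows that
\begin{equation}\label{ondiag}
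\text{if }\ 1-\hat p(k)\ge c\Big(1\wedge\frac{|k|}M\Big)^{\alpha}\ \text{ for all }k\in\Lambda_L,\quad\text{then }\ Np_n(x)\le C\big(1+M^dn^{-d/\alpha}\big).
\end{equation}

\subsection{Proof of Proposition \ref{prop:sum}}

An integer cannot be halved repeatedly, so we pass to real side lengths. Let $w(\xi)=\prod_i(1-|\xi_i|)_+$. For real $\ell\ge2M_0W$ and $t\ge0$, define
\begin{equation}
Z_\ell(t)=\sum_{k\in\Z^d}w\Big(\frac{Wk}\ell\Big)e^{-t\Psi_{\lfloor\ell\rfloor}(k/\ell)},\qquad
\frac1{T_\ell}=c_0\wedge\min_{k\in\Z^d,\ 0<|k|\le\ell/W}\Psi_{\lfloor\ell\rfloor}\Big(\frac k\ell\Big).
\end{equation}
The function $Z_\ell$ is nonincreasing, and
\begin{equation}\label{decay}
Z_\ell(t+t')-1\le e^{-t'/T_\ell}\big(Z_\ell(t)-1\big).
\end{equation}

\begin{lemma}\label{lem:real}
Let $L=\lfloor\ell\rfloor$. Then $\trel(L)\asymp T_\ell$, and for $n\ge2$,
\begin{equation}\label{transfer}
Np_n(x)\le2^dZ_\ell(cn)+CM^de^{-cn}.
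\end{equation}
\end{lemma}

\begin{proof}
For $k,x\in\Lambda_L$ we have $|(k/L-k/\ell)\cdot x|\le d|k|/L$. This is where the truncation of the profile is used. By subadditivity,
\[
\big|\Psi_L(k/L)^{1/2}-\Psi_L(k/\ell)^{1/2}\big|\le\Psi_L(k/L-k/\ell)^{1/2}\le C|k|/L .
\]
By \eqref{coercive}, both square roots on the left are at least $c|k|/L$. Hence
\[
\Psi_L(k/\ell)\asymp\Psi_L(k/L)\asymp1-\hat p(k),\qquad k\in\Lambda_L .
\]
Every $k\in\Z^d$ with $|k|\le\ell/W$ lies in $\Lambda_L$, and $1-\hat p(k)\ge c$ for $k\in\Lambda_L$ with $|k|>\ell/(2W)$. This proves $\trel(L)\asymp T_\ell$.

For \eqref{transfer}, use \eqref{coercive} and $w(Wk/\ell)\ge2^{-d}$ when $|k|\le\ell/(2W)$. The remaining frequencies contribute at most $CM^de^{-cn}$.
\end{proof}

\begin{lemma}\label{lem:double}
We have $Z_{2\ell}(t)\le2^dZ_\ell(t)$ and $T_{2\ell}\le4T_\ell$.
\end{lemma}

\begin{proof}
Write $\Psi=\Psi_{\lfloor\ell\rfloor}$, so that $\Psi_{\lfloor2\ell\rfloor}\ge\Psi$. The function $w$ is the Fourier transform of $F(y)=\prod_i(\sin(\pi y_i)/\pi y_i)^2\ge0$. By Poisson summation, for $s>0$ and $y\in\R^d$,
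\[
\sum_{k\in\Z^d}w\Big(\frac{Wk}s\Big)e\Big(\frac{k\cdot y}s\Big)=\Big(\frac sW\Big)^d\sum_{z\in s\Z^d}F\Big(\frac{y+z}W\Big).
\]
Since $2\ell\Z^d\subset\ell\Z^d$, the value at $s=2\ell$ is at most $2^d$ times the value at $s=\ell$. Average this inequality over the compound Poisson variable $y$ with $\E\, e(\theta\cdot y)=e^{-t\Psi(\theta)}$. The first claim follows.

If $0<|k|\le\ell/W$, subadditivity gives $\Psi(k/2\ell)\ge\Psi(k/\ell)/4\ge1/(4T_\ell)$. If $\ell/W<|k|\le2\ell/W$, then \eqref{coercive} gives $\Psi(k/2\ell)\ge c_0/4\ge1/(4T_\ell)$. This proves the second claim.
\end{proof}

Fix $\ell_0\in[2M_0W,4M_0W)$ and put $\ell_j=2^j\ell_0$. We abbreviate $Z_{\ell_j}$ and $T_{\ell_j}$ to $Z_j$ and $T_j$. Uniformly in $\ell_0$ and $W$, we have $Z_0(0)\le C$ and $T_0\asymp1$. Choose $C_1$ with $e^{C_1}\ge Z_0(0)\vee2^{d+1}$ for all $\ell_0$ and $W$. Then
\begin{equation}\label{key}
Z_j\big(C_1(T_0+\dots+T_j)\big)\le2,\qquad j\ge0 .
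\end{equation}
For $j=0$ this follows from \eqref{decay}. If $Z_j(t)\le2$, then $Z_{j+1}(t)\le2^{d+1}$ by Lemma \ref{lem:double}, and so $Z_{j+1}(t+C_1T_{j+1})\le2$ by \eqref{decay}. This completes the induction.

\begin{proof}[Proof of Proposition \ref{prop:sum}]
Write $L=2^J\ell_0$ with $\ell_0$ as above. By Lemma \ref{lem:real}, the sum in \eqref{sumbound} is at least $c(T_0+\dots+T_J)$, which is at least $c\log M$. Take an even $n_0\in[n/4,n/2]$. If the constant in the condition on $n$ is large, \eqref{transfer} and \eqref{key} give $Np_{n_0}(0)\le C$. Now apply the first inequality of \eqref{contract}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\beta_j=\log_2T_j-\gamma j$. Call $J\ge1$ a \emph{record} if $\beta_J>\beta_j$ for all $j<J$.

\emph{Records are regular.} At a record, $T_j\le2^{-\gamma(J-j)}T_J$ for $j\le J$. Hence \eqref{key} gives
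\[
Z_{J-i}(C_22^{-\gamma i}T_J)\le2\quad\text{for }0\le i\le J,\qquad C_2=C_1/(1-2^{-\gamma}).
\]
Given $t>0$, let $i\ge0$ be the least integer with $C_22^{-\gamma i}T_J\le t$. If $i\le J$, Lemma \ref{lem:double} gives $Z_J(t)\le2^{di}Z_{J-i}(t)\le2^{di+1}$. If $i>J$, it gives $Z_J(t)\le2^{dJ}Z_0(0)\le C2^{di}$. In both cases,
\[
Z_J(t)\le C\big(1+(T_J/t)^{d/\gamma}\big).
\]
For $L=\lfloor\ell_J\rfloor$ we also have $M^d\le C2^{dJ}\le CT_J^{d/\gamma}$. So Lemma \ref{lem:real} yields \eqref{regular} for $n\ge2$, and \eqref{parseval} yields it for $n=1$. The constant $A$ depends only on $f$ and $\gamma$.

\emph{Records are frequent.} By Lemma \ref{lem:double}, $\beta_j-\beta_{j-1}\le2-\gamma$. Thus the running maximum of $(\beta_j)$ rises only at records, and by at most $2-\gamma$ each time. By \eqref{growth}, $\beta_j-\beta_0\ge(a-\gamma)j-C$. Hence $\{1,\dots,j\}$ contains at least $\frac{a-\gamma}{2-\gamma}j-C$ records.

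Take $j=\lfloor\log_2(X/4M_0)\rfloor$, which we may assume to be positive, and integrate with respect to $d\ell_0/\ell_0$. The set of $\ell\in[2M_0W,XW]$ for which $\lfloor\ell\rfloor$ is regular then has $d\ell/\ell$-measure at least $\frac{a-\gamma}{2-\gamma}\log X-C$. Since $\int_L^{L+1}d\ell/\ell\le1/L$, this proves \eqref{count}.

\emph{The three regimes.} By \eqref{growth}, $\trel\to\infty$. Statement (III) follows from \eqref{regular} and \eqref{contract} with $n_0=2\lceil\trel\rceil$.

By \eqref{coercive}, $|k_1|/L\to0$. So the order of the character $\chi(x)=e(k_1\cdot x/L)$ tends to infinity. Under the uniform law, $\chi$ therefore becomes equidistributed on the circle. If $n\ll\trel$, then $\E\chi(S_n)=(1-1/\trel)^n\to1$, so $\chi(S_n)\to1$ in probability. This proves (I).

For (II), we have $\Delta(n)\ge\frac12\hat p(k_1)^n\to\frac12e^{-\tau}$. Also $\Delta(n)\le1-1/(N\max_xp_n(x))$, which is bounded away from $1$ by \eqref{regular}.

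Put $\lambda_j^L=\trel(1-\hat p(k_j))$. For fixed $j$ and large $M$, the frequencies $0,k_1,\dots,jk_1$ are distinct modulo $L$, so subadditivity gives $\lambda_j^L\le j^2$. If $j\ge1$ and $\hat p(k_j)\ge3/4$, apply \eqref{regular} at the even time $n'=2\lceil\trel/\lambda_j^L\rceil$:
\[
(j+1)e^{-5}\le Np_{n'}(0)\le2A(\lambda_j^L)^{d/\gamma}.
\]
Thus $\lambda_j^L\ge cj^{\gamma/d}$ for these $j$. All other nonzero frequencies have $|\hat p|\le\rho$ for a constant $\rho<1$. Their contribution to \eqref{inversion} is at most $\rho^{n-2}Np_2(0)\le C\rho^n\trel^{d/\gamma}\to0$. A diagonal subsequence and dominated convergence now give \eqref{theta}.

\emph{Cutoff.} By (II), applied with $\tau=1$ and $\tau=4$, a set of side lengths with cutoff contains only finitely many regular ones. Its upper density is therefore at most $1-(\alpha-\gamma)/(2-\gamma)$. Let $\gamma\downarrow0$.
\end{proof}

\section{Proof of Theorem \ref{thm:examples}}\label{sec:examples}

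For parts (i)--(iii) we add a sequence of blocks to a background profile. In suitable units, a block has two parts. A ladder of jumps of sizes $Q,2Q,4Q,\dots$ spreads the walk quickly along the lattice $Q\Z^d$. A set of generators moves it between the cosets of that lattice. The truncation cuts the ladder off at the size of the torus, so the walk winds around the torus only a few times. It is therefore mixed when its coset is mixed, whether or not $L$ is commensurate with the lattice.

\subsection{The construction}

Let $\pi_\tau$ be the law of the difference of two independent Poisson variables of mean $\tau/2$, and let $H(\tau)$ be its Shannon entropy. Then $H(\tau)$ is finite and tends to $0$ as $\tau\downarrow0$. It is strictly increasing, because $\pi_{\tau+\tau'}=\pi_\tau*\pi_{\tau'}$.

The next lemma combines the Alon--Roichman argument \cite{AR} with the entropic method for random Cayley graphs \cite{HO}. We include the proof because we need real frequencies.

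\begin{lemma}\label{lem:gen}
There are $\tau_*,c_1>0$ with the following property. For each large prime $Q$, put $h=\lceil d\log Q/H(\tau_*)\rceil$. Then one can choose $g_1,\dots,g_h\in\{1,\dots,Q\}^d$ such that:
\begin{itemize}
\item[(a)] $h^{-1}\sum_l\cos(2\pi\xi\cdot g_l)\le1-c_1$ for all $\xi\in\R^d$ with $1/(4Q)\le|\xi|\le1/2$;
\item[(b)] for every fixed $\tau>\tau_*$ and $\eta\sim\pi_\tau^{\otimes h}$, the total variation distance between the law of $\sum_l\eta_lg_l\bmod Q$ and the uniform law tends to $0$ as $Q\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose the $g_l$ independently and uniformly. By \eqref{dirichlet}, each cosine in (a) has mean at most $1-3c_1$, for an absolute constant $c_1$. By Hoeffding's inequality, their average exceeds $1-2c_1$ with probability at most $e^{-c_1^2h/2}$. Fix $\tau_*$ with $H(\tau_*)\le c_1^2/4$, so that this probability is at most $Q^{-2d}$. The average is $2\pi dQ$-Lipschitz in $\xi$. A union bound over a net of $CQ^d$ points gives (a) with probability $1-o(1)$.

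Fix $\tau>\tau_*$. Let $\mathcal T$ be the set of $v\in\Z^h$ with $|v|<Q/2$ and $\PP(\eta=v)\le Q^{-d-\delta}$. For small $\delta>0$, Chebyshev's inequality and the law of large numbers for $\log\pi_\tau(\eta_l)$ give $\PP(\eta\in\mathcal T)\to1$. For distinct $v,v'\in\mathcal T$, the sum $\sum_l(v_l-v'_l)g_l$ is uniform modulo $Q$. Let $\mu_g$ be the law of $\sum_l\eta_lg_l\bmod Q$, given $g$ and given $\eta\in\mathcal T$. Then
\[
\E_g\Big[Q^d\sum_y\mu_g(y)^2-1\Big]\le Q^d\max_v\PP(\eta=v\mid\eta\in\mathcal T)\le2Q^{-\delta}.
\]
So the expected distance in (b) tends to $0$. By a diagonal argument, this also holds along some sequence $\tau_Q\downarrow\tau_*$. By Markov's inequality, we can choose $g$ satisfying (a) for which the distance at $\tau_Q$ tends to $0$. The distance is nonincreasing in $\tau$, and (b) follows.
\end{proof}

From now on we allow $\alpha\in(0,2]$. Let $f_0(x)=(1+\|x\|_2^2)^{-(d+\alpha)/2}$ if $\alpha<2$, and $f_0(x)=e^{-\|x\|_2^2}$ if $\alpha=2$. Let $\phi$ be a smooth even density supported in $[-\frac14,\frac14]^d$. For $i\ge1$ take real numbers $R_i$, integers $m_i\to\infty$ and large primes $Q_i$. Put $D_i=2^{m_i}Q_i$, and assume that
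\begin{equation}\label{param}
\begin{gathered}
\log m_i\ll\log Q_i\le m_i,\qquad D_i^{d+2}\le R_i^{\alpha/2},\qquad R_{i+1}\ge2R_iD_i,\\
\sum_{i'<i}R_{i'}^{2-\alpha}D_{i'}^2\le m_iR_i^{2-\alpha}.
\end{gathered}
\end{equation}

For a given $i$, let $h$ and $g_l$ come from Lemma \ref{lem:gen} with $Q=Q_i$. Let $\mu_*=\frac1{2h}\sum_l(\delta_{g_l}+\delta_{-g_l})$, and let $\mu_j$ be uniform on $2^jQ_i\{-1,1\}^d$. We call $\mu_j$ the $j$th \emph{level}. Define
\begin{equation}
\nu_i=\mu_*+\sum_{j=0}^{m_i}\mu_j,\qquad f_i(x)=R_i^{-d-\alpha}\int\phi\Big(\frac x{R_i}-b\Big)\nu_i(db),\qquad f=f_0+\sum_{i\ge1}f_i .
\end{equation}
We omit the normalizing constant of $f$, which does not affect the walk. The block $f_i$ is supported in $\frac34R_i\le|x|\le(D_i+\frac14)R_i$, and these sets are disjoint. On its support,
\begin{equation}\label{height}
f_i(x)\le CR_i^{-d-\alpha}\le CD_i^{d+2}|x|^{-d-\alpha}\le C|x|^{-d-\alpha/2}.
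\end{equation}
So $f$ is smooth and, after normalization, belongs to $\mathcal P_0$.

Let $i$ be large and suppose that $4R_iQ_i\le M\le R_{i+1}$. The blocks after the $i$th then lie outside the torus. Drop the index $i$ from $R,m,Q,D$, and set
\begin{equation}
q=\frac{W^d}{\Omega R^\alpha}\asymp R^{-\alpha},\qquad K=m^{3/\alpha},\qquad n_\circ=\Big\lfloor\frac1{qm^2}\Big\rfloor,\qquad r=\max\{j\le m:2^jQR\le M/4\}.
\end{equation}
By \eqref{param}, we have $\log m\ll h\le Cm\le C\log R$. In particular, every fixed power of $m$ is $Q^{o(1)}$.

Assign each step at random to one summand of $f$, in proportion to the summands' values at that point. A step assigned to the bump of $f_i$ centred at $Rb$ gets the \emph{label} $b$. Coinciding atoms in the definition of $\nu_i$ are regarded as different labels. All other steps get the label $0$. The fair sign in Definition \ref{def:walk} acts on both the step and its label. Each step is then $RWb+\zeta$, where the pair $(b,\zeta)$ is symmetric. Summing over the steps, we write
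\begin{equation}\label{decomp}
S_n=RW(Y_n+QV_n)+U_n .
\end{equation}
Here $Y_n$ is the sum of the labels from $\mu_*$, $QV_n$ is the sum of the labels from the levels, and $U_n$ is the sum of the remainders $\zeta$.

The bumps of $\mu\in\{\mu_*,\mu_0,\dots,\mu_r\}$ lie entirely inside the torus. By a Riemann sum, a label of weight $\mu(b)$ in such a measure has probability
\begin{equation}\label{rate}
q\,\mu(b)\big(1+O(1/R)\big).
\end{equation}
For the higher levels, \eqref{rate} is an upper bound.

\begin{lemma}\label{lem:block}
For large $i$ and $4RQ\le M\le R_{i+1}$, the following hold.
\begin{itemize}
\item[(a)] $\PP(|U_n|>KRW)\le Cnq/m^2$ for all $n$, and $\PP(|S_{n_\circ}|>KRW)\le C/m$.
\item[(b)] $1-\hat p(k)\ge c(1\wedge|k|/M)^\alpha$ for $k\in\Lambda_L$, and $\max_xp_{n_\circ}(x)\le m^C(RW)^{-d}$.
\item[(c)] $\trel\le Cq^{-1}\big(1\vee\frac M{RD}\big)^2$. If $M\le RD$, then $\trel\asymp1/q$.
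\end{itemize}
\end{lemma}

\begin{proof}
(a) Consider $\E\big[1\wedge|\zeta|^2/(KRW)^2\big]$. The background $f_0$ contributes at most $C(KR)^{-\alpha}$. The earlier blocks contribute at most
\[
C(KR)^{-2}\sum_{i'<i}R_{i'}^{2-\alpha}D_{i'}^2\le CmqK^{-2}.
\]
The current block also contributes at most $CmqK^{-2}$. The total is at most $CmqK^{-\alpha}=Cq/m^2$. Since $\zeta$ is symmetric, truncation at $KRW$ and Chebyshev's inequality give the first bound. The second follows because a nonzero label occurs within $n_\circ$ steps with probability at most $Cmqn_\circ\le C/m$.

(b) If $\alpha=2$ or $|k|>M/16$, the first bound follows from \eqref{coercive}. Otherwise let $k\ne0$ and $u=L/|k|$, and suppose that the first coordinate of $k$ has modulus $|k|$. There are at least $cu^d$ points $x\in\Lambda_L$ with $u/8\le x_1\le u/4$ whose other coordinates have modulus at most $u/(16d)$. Each has $\frac1{16}\le|k\cdot x|/L\le\frac5{16}$ and $p_1(x)\ge cW^{-d}(W/u)^{d+\alpha}$. This gives the first bound. The second follows from \eqref{ondiag}.

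(c) Let $0\ne k\in\Lambda_L$ and $\xi=Rk/M$, so that $|\xi|\ge R/M$. Fix a small $\delta>0$. If $|\xi|>\delta$, then (b) gives $1-\hat p(k)\ge cq$. Suppose that $|\xi|\le\delta$. For each $\mu\in\{\mu_*,\mu_0,\dots,\mu_r\}$, \eqref{rate} and Minkowski's inequality give
\begin{equation}\label{mink}
\Big(\frac{1-\hat p(k)}q\Big)^{1/2}\ge I(\mu)^{1/2}-d|\xi|,\qquad I(\mu)=\int\sin^2(\pi\xi\cdot b)\,\mu(db).
\end{equation}
Note that $2I(\mu_j)=1-\prod_{s=1}^d\cos(2\pi2^jQ\xi_s)$. There are three cases.
\begin{itemize}
\item If $Q|\xi|>1/4$, then $I(\mu_*)\ge c_1/2$ by Lemma \ref{lem:gen}(a).
\item If $Q|\xi|\le1/4$ and $2^rQ|\xi|>1/8$, then $2^jQ|\xi|\in(\frac18,\frac14]$ for some $j\le r$. For this $j$ we have $I(\mu_j)\ge1/8$.
\item If $2^rQ|\xi|\le1/8$, then $2^{r+1}QR\le M/4$, which forces $r=m$. Then $I(\mu_m)\ge4D^2|\xi|^2$.
\end{itemize}
In the first two cases, \eqref{mink} gives $1-\hat p(k)\ge cq$ if $\delta$ is small enough. In the third, it gives $1-\hat p(k)\ge q(DR/M)^2$. This proves the upper bound on $\trel$.

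For the lower bound, take $k=(1,0,\dots,0)$. Only labels with $|b|\le M/R$ occur, and $\int_{|b|\le M/R}|b|^2\nu_i(db)\le C(M/R)^2$. The background, the earlier blocks and the current block therefore give
\[
1-\hat p(k)\le C\big(M^{-\alpha}+mR^{2-\alpha}M^{-2}+q\big)\le Cq.\qedhere
\]
\end{proof}

\subsection{Cutoff inside a block}

\begin{proposition}\label{prop:cutoff}
Under \eqref{param}, the walk has cutoff on $\mathcal M=\bigcup_i[4R_iQ_i,R_iD_i]$. On the $i$th interval, the cutoff time is $t_*=\tau_*h/q\asymp\trel\log Q_i$.
\end{proposition}

\begin{proof}
The order of $t_*$ follows from Lemma \ref{lem:block}(c). Fix $\tau>0$, put $n=\lfloor\tau h/q\rfloor$, and let $i\to\infty$. Here $r<m$, so
\begin{equation}\label{size}
2^{r+2}QRW\le L<2^{r+3}QRW,
\end{equation}
and no level above $r+2$ occurs. Since $nq\le Cm$, Chebyshev's inequality and Lemma \ref{lem:block}(a) show that, with probability $1-o(1)$,
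\begin{equation}\label{good}
|Y_n|\le mQ,\qquad|V_n|\le m2^r,\qquad|U_n|\le KRW .
\end{equation}

A step has a nonzero label with probability at most $Cmq$. So the counts of the nonzero labels are within total variation distance $n(Cmq)^2=o(1)$ of independent Poisson variables with the same means. By \eqref{rate}, we may replace the means by $\tau h\mu(b)$ for $\mu\in\{\mu_*,\mu_0,\dots,\mu_r\}$, at a further cost of $O(m^2/R+mq)=o(1)$. In this \emph{Poisson model}, $Y_n$ and $V_n$ are independent, and $Y_n=\sum_l\eta_lg_l$ with $\eta\sim\pi_\tau^{\otimes h}$.

\emph{The case $\tau<\tau_*$.} By the law of large numbers, $\eta$ lies with probability $1-o(1)$ in a set of size $e^{h(H(\tau)+o(1))}\le Q^{d-\delta}$, for some $\delta>0$. By \eqref{decomp}, \eqref{size} and \eqref{good}, $S_n$ then lies with probability $1-o(1)$ in a deterministic set of size at most
\[
Q^{d-\delta}(3m2^r)^d(3KRW)^d\le m^CQ^{-\delta}N=o(N).
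\]
Hence $\Delta(n)\to1$.

\emph{The case $\tau>\tau_*$.} We first work in the Poisson model. By Lemma \ref{lem:gen}(b), the law of $Y_n$ dominates a measure of mass $1-o(1)$ that gives each class modulo $Q$ mass at most $Q^{-d}$.

All the levels $0,\dots,r$ are used, except with probability at most $(m+1)e^{-\tau h}=o(1)$. Condition on the number of uses of each level, and suppose that these levels are all used. One step from each of them contributes $\sum_{j\le r}2^j\sigma_j$ to $V_n$, where the $\sigma_j$ are uniform on $\{-1,1\}^d$ and independent of each other and of the remaining steps. This sum is uniform on $2^{(r+1)d}$ points. So the law of $V_n$ dominates a measure of mass $1-o(1)$ with atoms at most $2^{-rd}$.

It follows that the law of $B=Y_n+QV_n$ dominates a measure of mass $1-o(1)$ with atoms at most $(2^rQ)^{-d}$. This property survives an $o(1)$ change in total variation, so it holds for the actual walk. Using auxiliary randomness, we obtain an event $\mathcal G$ of probability $1-o(1)$, independent of the later steps, on which \eqref{good} holds and for which
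\[
\PP(B=b,\ \mathcal G)\le(2^rQ)^{-d},\qquad b\in\Z^d .
\]

Now take $n_\circ$ more steps, and put $\mathcal G'=\mathcal G\cap\{|S_{n+n_\circ}-S_n|\le KRW\}$. By Lemma \ref{lem:block}(a), $\PP(\mathcal G')\to1$. On $\mathcal G'\cap\{[S_{n+n_\circ}]_L=x\}$, the point $RWB$ has norm at most $mL$ and lies within $2KRW$ of $x+L\Z^d$. This leaves at most $(CmK)^d$ values of $B$. By Lemma \ref{lem:block}(b) and \eqref{size},
\[
\varrho(x):=\PP\big([S_{n+n_\circ}]_L=x,\ \mathcal G'\big)\le(CmK)^d(2^rQ)^{-d}\max_yp_{n_\circ}(y)\le\frac{m^C}N .
\]
The Cauchy--Schwarz inequality, Parseval's identity and \eqref{coercive} now give
\[
\Big(\sum_x\Big|\varrho*p_{n'}(x)-\frac{\PP(\mathcal G')}N\Big|\Big)^2\le m^Ce^{-cn'/\trel}.
\]
Take $n'=\lceil C'\trel\log m\rceil$ with $C'$ large. Then $\Delta(n+n_\circ+n')\to0$. Since $\trel\asymp1/q$ and $\log m\ll h$, we have $n_\circ+n'=o(h/q)$. As $\tau>\tau_*$ was arbitrary, the proof is complete.
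\end{proof}

\subsection{Proof of parts (i)--(iii)}

We may assume that $\omega(t)\le\log(e+t)$. The primes below exist by Bertrand's postulate. In parts (i) and (ii) we take $R_1$ large and set
\begin{equation}\label{recursion}
R_{i+1}=R_iD_i^{2/(2-\alpha)}.
\end{equation}
Then $R_i^{2-\alpha}D_i^2=R_{i+1}^{2-\alpha}$, so the last two conditions in \eqref{param} hold once $m_i$ and $D_i$ are large. In all three parts, sums of $1/L$ over an interval $u\le L/W\le v$ equal $\log(v/u)+O(1/u)$. These errors are summable over the blocks, so densities of ratios and of side lengths agree.

\begin{proof}[Proof of Theorem \ref{thm:examples}(i)]
Let $m_i$ be the largest integer with $4^{(d+2)m_i}\le\omega(R_i/2)$. Let $Q_i$ be a prime in $(2^{\sqrt{m_i}},2^{\sqrt{m_i}+1}]$. Then $D_i\le4^{m_i}$, and \eqref{param} holds. The bound \eqref{height} gives \eqref{sandwich}, and hence $f\in\mathcal P_\alpha$.

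On the logarithmic scale, the interval $[4R_iQ_i,R_iD_i]$ occupies the proportion
\[
\frac{(m_i-2)\log2}{\frac2{2-\alpha}\log D_i}\longrightarrow1-\frac\alpha2
\]
of $[R_i,R_{i+1}]$. Also $\log R_{i+1}/\log R_i\to1$. So the set $\mathcal M$ in Proposition \ref{prop:cutoff} has density $1-\alpha/2$.

Next suppose that $L$ is $(\gamma,A)$-regular, with $M=Ru$ and $4Q\le u\le D^{2/(2-\alpha)}$. By Lemma \ref{lem:block}(a) and (c),
\[
N\max_xp_{n_\circ}(x)\ge c(u/K)^d,\qquad\trel/n_\circ\le Cm^2(1\vee u/D)^2 .
\]
For large $i$, \eqref{regular} therefore gives $u^\gamma\le m^C(1\vee u/D)^2$. Since $u\ge Q$ exceeds every fixed power of $m$, this forces $u\ge m^{-C}D^{2/(2-\gamma)}$. The range $1\le u<4Q$ is negligible on the logarithmic scale. So the regular ratios lie in two intervals that occupy a proportion at most
\[
1-\frac{2-\alpha}{2-\gamma}+o(1)=\frac{\alpha-\gamma}{2-\gamma}+o(1)
\]
of $[R_i,R_{i+1}]$. Theorem \ref{thm:lower} gives the matching lower bound.
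\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:examples}(ii)]
Run the construction, including \eqref{recursion}, with an exponent $\alpha'\in(\alpha,2)$ in place of $\alpha$. Fix $\delta>0$ with $2(d+2)\delta\le(\alpha'-\alpha)\wedge(\alpha/2)$. Let $m_i=\lfloor\delta\log_2R_i\rfloor$, and let $Q_i$ be a prime in $(2^{\delta m_i},2^{\delta m_i+1}]$. Then $D_i\le R_i^{2\delta}$. So \eqref{param} holds, and \eqref{height} gives $f(x)\le C(1+|x|)^{-d-\alpha}$.

On the $i$th interval of $\mathcal M$ we have $\log Q_i\asymp\log M$, so $t_*\asymp\trel\log M$. The proportion of $[R_i,R_{i+1}]$ occupied by this interval tends to $(1-\alpha'/2)/(1+\delta)$. Also $\log R_{i+1}/\log R_i\le1+4\delta/(2-\alpha')$. Hence the lower density of $\mathcal M$ is at least
\[
\frac{1-\alpha'/2}{(1+\delta)\big(1+4\delta/(2-\alpha')\big)} .
\]
Choose $\alpha'$ close to $\alpha$, and then $\delta$ small.
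\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:examples}(iii)]
Run the construction with exponent $2$ and $m_1$ large. Inductively choose $m_i\ge\sum_{i'<i}D_{i'}^2$, and then a prime $Q_i\in(2^{\sqrt{m_i}},2^{\sqrt{m_i}+1}]$. Finally choose $R_i$ so large that \eqref{param} holds and $D_i^{d+2}\le\omega(R_i/2)$. By \eqref{height}, $f\in\mathcal P_2$. Moreover,
\[
\int_{|x|\le t}|x|^2f(x)\,dx\le C+C\sum_{i:\,R_i\le4t/3}D_i^2\le C\omega(t).
\]
Proposition \ref{prop:cutoff} gives the cutoff.
\end{proof}

\subsection{Proof of part (iv)}

\begin{proof}[Proof of Theorem \ref{thm:examples}(iv)]
Clearly $f\in\mathcal P_0$. Let $m$ now be the largest integer with $m!\le M/4$. Then $m\sim\log M/\log\log M$, so it suffices to prove cutoff at $t_*=m^4\log m/24$.

The bumps with $j\le m$ lie inside the torus, and those with $j\ge m+2$ lie outside. Since $W$ is an integer, all the bumps are sampled in the same way. So, for $j\le m$, a step has the form $\pm Wj!+\zeta$ with probability $\kappa j^{-2}$, where $\kappa=\kappa(L,W)\to6/\pi^2$. The remainder $\zeta$ is symmetric, is independent of the sign, and satisfies $|\zeta|\le W/4$. Put $\Phi(y)=1-\cos2\pi y$.

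\emph{Lower bound.} Let $n=\lfloor(1-\epsilon)t_*\rfloor$. Let $\eta_j$ be the signed number of steps of type $j$, and put $B=\sum_{j\le m+1}\eta_jj!$. Then $|B|\le n(m+1)!$ and $|S_n-WB|\le nW$. Let $J$ be the set of integers in $[(1-\epsilon/8)m,m-1]$, and consider the $m!$-periodic function
\[
\Sigma(b)=\sum_{j\in J}\cos\frac{2\pi b}{(j+1)!}.
\]
Modulo $1$, the number $B/(j+1)!$ differs from $\eta_j/(j+1)$ by $\sum_{i<j}\eta_i\,i!/(j+1)!$. For $j\in J$, this has second moment $O(n/m^6)$. Hence
\[
\E|\Sigma(B)-\Sigma_0|=O(\sqrt{\log m}),\qquad\text{where }\ \Sigma_0=\sum_{j\in J}\cos\frac{2\pi\eta_j}{j+1}.
\]
Put $u_j=\kappa j^{-2}\Phi(\frac1{j+1})\sim12j^{-4}$. The $j$th term of $\Sigma_0$ has mean $(1-u_j)^n\ge m^{-1/2+\epsilon/4-o(1)}$. The product of two distinct terms has mean $(1-u_j-u_{j'})^n$, so their covariance is nonpositive. Thus $\operatorname{Var}\Sigma_0\le m$. With probability $1-o(1)$, we therefore have $\Sigma(B)\ge m^{1/2+\epsilon/5}$.

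A uniform residue modulo $m!$ has the form $b=\sum_{j<m}z_jj!$, where the $z_j$ are independent and uniform on $\{0,\dots,j\}$. For such $b$ we have $\Sigma(b)=\sum_{j\in J}\cos(2\pi z_j/(j+1))+O(1)$. By Hoeffding's inequality, the proportion of residues with $\Sigma(b)\ge m^{1/2+\epsilon/5}$ is at most $\exp(-cm^{2\epsilon/5})$. So $S_n$ lies, with probability $1-o(1)$, in a set of size at most
\[
Cn^2(m+1)!\,W\exp(-cm^{2\epsilon/5})=o(L).
\]
Hence $\Delta(n)\to1$.

\emph{Upper bound.} Let $n=\lceil(1+\epsilon)t_*\rceil$. We use $4\Delta(n)^2\le\sum_{k\ne0}\hat p(k)^{2n}$. Fix a small $\delta>0$. By Lemma \ref{lem:one}, the frequencies with $|k|>\delta M$ or $\hat p(k)<0$ contribute at most $CMe^{-c_\delta n}=o(1)$.

For $|k|\le\delta M$, let $y_j\in[-\frac12,\frac12)$ be congruent to $j!\,k/M$ modulo $1$. Since $\E\cos(2\pi k\zeta/L)\in[1-\delta,1]$,
\begin{equation}\label{facgap}
1-\hat p(k)\ge(1-\delta)\,\kappa\,m^{-2}\sum_{j\le m}\Phi(y_j).
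\end{equation}
The numbers $v_j=(j+1)y_j-y_{j+1}$, for $1\le j<m$, are integers. We claim that for large $m$,
\begin{equation}\label{digit}
\Phi(y_j)+\delta\,\Phi(y_{j+1})\ge(1-3\delta)\,2\pi^2|v_j|/m^2 .
\end{equation}
We have $|y_j|\ge(|v_j|-|y_{j+1}|)/m$, and $\Phi(y)\ge8y^2$ on $[-\frac12,\frac12]$. This gives \eqref{digit} when $|v_j|\ge4$. Suppose that $1\le|v_j|\le3$. If $|y_{j+1}|>\delta$, the second term of \eqref{digit} is at least $8\delta^3$, which suffices. Otherwise $|y_j|\ge(1-\delta)|v_j|/m$, and we use that $\Phi$ increases on $[0,\frac12]$ with $\Phi(y)\sim2\pi^2y^2$ at $0$. The case $v_j=0$ is trivial.

Sum \eqref{digit} over $j<m$ and insert the result in \eqref{facgap}. If $\delta$ is small in terms of $\epsilon$, we get
\[
2n\big(1-\hat p(k)\big)\ge\Big(1+\frac\epsilon2\Big)\log m\sum_{j<m}|v_j|+c\,y_m^2\,m^2\log m .
\]
Since $y_1=k/M$, the number $y_m$ equals $m!\,k/M$ minus an integer determined by $v=(v_j)$. For fixed $v$, distinct $k$ thus give distinct values of $y_m$ on a progression of spacing $m!/M>1/(4m+4)$. The sum of $\exp(-cy^2m^2\log m)$ over such a progression is at most $1+o(1)$. Summing over $v\in\Z^{m-1}$ gives
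\[
\sum_{|k|\le\delta M}e^{-2n(1-\hat p(k))}\le(1+o(1))\big(1+3m^{-1-\epsilon/2}\big)^m=1+o(1).
\]
The term $k=0$ equals $1$. Hence $\Delta(n)\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ab} A. Abrams, E. Babson, H. Landau, Z. Landau and J. Pommersheim, Dull cut off for circulants, arXiv:1208.5235.

\bibitem{AR} N. Alon and Y. Roichman, Random Cayley graphs and expanders, \emph{Random Structures Algorithms} 5 (1994), 271--284.

\bibitem{BHS} G. Blachar, J. Hermon and J. Salez, Cutoff on abelian groups, arXiv:2611.23180.

\bibitem{DS} P. Diaconis and L. Saloff-Coste, Moderate growth and random walk on finite groups, \emph{Geom. Funct. Anal.} 4 (1994), 1--36.

\bibitem{GL} Y. Gu and D.-Z. Liu, Local limit theorems for random walks on a large discrete torus, arXiv preprint, November 2024.

\bibitem{HO} J. Hermon and S. Olesker-Taylor, Cutoff for almost all random walks on abelian groups, arXiv:2102.02809.

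\bibitem{Ho} R. Hough, Mixing and cut-off in cycle walks, \emph{Electron. J. Probab.} 22 (2017); theorem numbering as in arXiv:1512.00571.

\bibitem{LZ} D.-Z. Liu and G. Zou, Edge statistics for random band matrices, arXiv:2401.00492.

\bibitem{Pl} V. A. Pliss, On a conjecture of Smale, \emph{Differ. Uravn.} 8 (1972), 268--282.

\bibitem{SW} L. Saloff-Coste and Y. Wang, Random walks on finite nilpotent groups driven by long-jump measures, arXiv:1911.06309.

\bibitem{So} S. Sodin, The spectral edge of some random band matrices, \emph{Ann. of Math.} 172 (2010), 2223--2251.

\end{thebibliography}

\end{document}
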